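# Characterizing Learnware Specifications that Handle Unseen Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market lets users reuse models through their specifications, without access to the training data. A specification is written before its users are known, and their jobs may contain parts that no developer has seen. Existing theory analyzes particular specifications, mainly the reduced kernel mean embedding. In this paper, we determine what an arbitrary specification can achieve. For every class of regions available to the job selector, a specification of bounded bit length exists if and only if the class has finite Littlestone dimension. When it exists, its optimal length does not depend on that dimension or on the size of the feature space. At constant accuracy, the length is of the order of the VC dimension. At general accuracy, the optimal number of *bits* matches the optimal number of *points* in a reduced set, up to logarithmic factors in size and accuracy. Deciding only whether a model is relevant takes a number of bits independent of both dimensions. Our specification contains no feature vectors: the user finds a substitute for the developer's data in her own unlabeled sample, and the specification tells her which one to take.

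## 1 Introduction

Many well-trained models could serve people other than their developers. The learnware paradigm (Zhou 2016) collects such models in a market and attaches a *specification* to each. Since training data remain with the developers, the specification has to tell a user *which* models are relevant and *how* to divide her samples among them.

Wu et al. (2020) propose the reduced kernel mean embedding (RKME), which summarizes a job by a few weighted points. Zhang et al. (2021) show that it remains useful when the user's job has an unseen part. With $M$ points per job, the reduction contributes $O(M^{-1/2})$ to the excess surrogate risk of their job selector. Their experiments succeed with only ten points, far fewer than this bound explains.

These results concern one format, and they count points, each of which is a full feature vector. The design of a general format is singled out as a major challenge by Zhou and Tan (2022). Two basic questions are left open. *When can a short specification of any form support reuse with unseen jobs? How short can it be?*

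In this paper, we answer both questions. Let the selector's regions come from a class $\mathcal H$ of VC dimension $d$.

- **Existence.** Specifications of bounded length exist exactly when $\mathcal H$ has finite Littlestone dimension. Otherwise no bounded length suffices, even for a user who knows her distribution exactly.
- **How.** In the finite case, $O(d\epsilon^{-2}\log(1/w))$ bits give accuracy $\epsilon$, with constant confidence, for every job that makes up a proportion at least $w$ of the user's data. Every class needs $\Omega(d)$ bits. We also determine the dependence on $\epsilon$ for every class, up to logarithmic factors.
- **Which.** About $\log(1/w)$ bits let the market distinguish a job that is present from one that is well separated from the user's data.

The main obstacle is that the two parties typically share no data point, and the unseen part distorts every statistic the user computes. We therefore replace points by *types*, which are majority votes of groups of points. The developer represents her job by a distribution over types. We show that the user, working alone, can construct a measure that dominates this distribution up to the factor $8/w$, whatever the unseen part is. Each type then costs only $\log(8/w)$ bits.

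The results are information-theoretic. For a fixed class, our sample sizes are polynomial in $1/\epsilon$ and $1/w$, but the degree is large, and we do not claim computational efficiency.

## 2 Preliminary

This section collects the notions and known facts we use. The feature space $\mathcal X$ is countable, which avoids measurability issues. We identify each $h\in\mathcal H\subseteq2^{\mathcal X}$ with its indicator and write $\|P-P'\|_{\mathcal H}=\sup_{h\in\mathcal H}|P(h)-P'(h)|$. The base of $\log$ is two, and all hidden constants are absolute.

**VC Dimension.** Let $\mathcal H$ have VC dimension $d\ge1$. An empirical distribution on $O((d+\log(1/\delta))/\epsilon^2)$ samples is $\epsilon$-accurate in $\|\cdot\|_{\mathcal H}$ with probability at least $1-\delta$ (Li, Long, and Srinivasan 2001). By Sauer's lemma, $\mathcal H$ has at most $(k+1)^d$ traces on $k$ points. The intersections of at most $J$ members of $\mathcal H$ or their complements have VC dimension $O(dJ\log(2J))$ (Blumer et al. 1989).

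**Littlestone Dimension.** Consider complete binary trees with internal nodes labeled by points and outgoing edges labeled $0$ and $1$. The Littlestone dimension is the largest depth of such a tree in which every root-to-leaf path agrees with some $h\in\mathcal H$.

Dually, the *rank* of a nonempty $A\subseteq\mathcal X$ is the largest depth of a tree labeled by members of $\mathcal H$ in which every path agrees with some $x\in A$. Put $\ell=\max\{1,\operatorname{rank}(\mathcal X)\}$. We use three facts.

- The Littlestone dimension is finite if and only if $\ell$ is finite (see Bousquet, Livni, and Moran 2020).
- If $\ell$ is finite, then $d<2^{\ell+1}$ (Assouad 1983).
- If the Littlestone dimension is infinite, then for every $T$ there is a *ladder*: points $x_1,\dots,x_T$ and sets $h_1,\dots,h_T\in\mathcal H$ with $x_i\in h_j$ exactly when $i\le j$ (due to Shelah; see Alon et al. 2019).

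**Reduced Sets.** Let $m(\epsilon)$ be the least $m$ such that every finitely supported distribution is within $\epsilon$, in $\|\cdot\|_{\mathcal H}$, of a distribution on at most $m$ of its support points. For $\epsilon\le1/2$,
$$d/2\le m(\epsilon)=O(d/\epsilon^2).$$
The lower bound comes from the uniform distribution on a shattered set, and the upper bound from sampling.

## 3 Problem Setup

The protocol has two stages. Beforehand, the market publishes a random seed $r$, independent of all data. As usual for public randomness, its size is not restricted. Both parties may also use private randomness.

**Uploading Stage.** The $i$-th of $C$ developers holds $N$ i.i.d. samples from a feature distribution $P_i$. An encoder maps these samples and $r$ to a specification $\sigma_i\in\{0,1\}^B$, where $B\ge1$. Everything the selector learns from the developer counts as part of this specification.

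**Deploying Stage.** The user holds an independent unlabeled sample of size $N_t$ from a distribution $Q$, with empirical distribution $\widehat Q$. We adopt the assumption of Zhang et al. (2021).

**Assumption 1** (unseen-job assumption)**.** $Q=\sum_{i=1}^Cw_iP_i+w_{\mathsf u}P_{\mathsf u}$, where the weights are nonnegative and sum to one, and $P_{\mathsf u}$ is arbitrary.

For a single developer, this says only that $Q\ge w_iP_i$. A decoder maps a specification, the seed and the user's sample either to a function $\widetilde P:\mathcal H\to[0,1]$ or to the rejection symbol $\bot$.

**Definition 1.** An encoder and a decoder with fixed finite $N,N_t$ form an *$(\epsilon,\delta,w)$-scheme* if, for all $P,Q$ with $Q\ge wP$, the decoder returns $\widetilde P$ with $\|\widetilde P-P\|_{\mathcal H}\le\epsilon$ with probability at least $1-\delta$. The scheme is *sound* if, for arbitrary $P,Q$, it returns a function with larger error with probability at most $\delta$.

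This is the analogue for $\mathcal H$ of the RKME guarantee, which is uniform over an RKHS ball. Our impossibility result and the $\Omega(d)$ bound also hold when only a good selector is required.

## 4 Our Approach

This section constructs a scheme when $\ell<\infty$. Throughout, $\epsilon,\delta,w\in(0,1/2]$. The propositions are proved in Appendix A.

### 4.1 Desired Job Selector

Let $\mathcal G$ be a class of selectors $g:\mathcal X\to\{1,\dots,C,\mathsf u\}$ whose level sets belong to $\mathcal H$. The selector risk is
$$R(g)=\sum_iw_iP_i(g\ne i)+w_{\mathsf u}P_{\mathsf u}(g\ne\mathsf u).$$
Zhang et al. (2021) show that the final prediction error is at most $R(g)$ plus the largest error of an uploaded model on its own job. Eliminating $P_{\mathsf u}$, as they do, gives
$$R(g)=1-Q(g=\mathsf u)+\sum_{i=1}^Cw_i\big(P_i(g=\mathsf u)-P_i(g=i)\big).\tag{1}$$
Thus the values $P_i(h)$ are what the specifications need to convey.

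### 4.2 Representing a Job by Types

The *type* of a nonempty finite multiset of points is the function $t:\mathcal H\to\{0,1\}$ with $t(h)=1$ exactly when more than half of the points lie in $h$. The set $\mathcal T$ of types is countable. Disjoint samples can have exactly the same type, which is what makes types useful here.

For a finite measure $\nu$ on $\mathcal X$, define
$$\operatorname{err}(\nu,t)=\sup_{h\in\mathcal H}\nu\{x:h(x)\ne t(h)\}.$$
A type is *$\gamma$-pure* if $\operatorname{err}(\nu,t)\le\gamma$ for some probability measure $\nu$. For a measure $p$ on $\mathcal T$, we write $p(h)=p\{t:t(h)=1\}$.

Choose $\gamma\le\min\{w/3,1/(4\ell)\}$ with $1/\gamma$ a positive integer. Set $S=2\ell$, $\theta_0=1$, and, for $s=1,\dots,S$,
$$a_s=\gamma\theta_{s-1},\qquad\theta_s=(\gamma a_s)^2,\qquad\lambda_s=\frac1{\gamma a_s}.\tag{2}$$
Each $\lambda_s$ is an integer, and $J:=1/\theta_S=\gamma^{-4(4^\ell-1)}$.

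Let $\widehat P$ be the developer's empirical distribution. She builds nested partitions, starting from $\{\mathcal X\}$ at level $0$. At level $s$, she repeatedly splits a cell $A$ into $A\cap h$ and $A\setminus h$, for any $h\in\mathcal H$ such that both parts have $\widehat P$-mass greater than $\theta_s$. She stops when no such split is possible.

A cell at level $s$ is *heavy* if its mass is at least $a_s$. Its type $t_A$ is the type of the samples it contains. Let $G$ be the set of points whose cell is heavy at $\ell$ or more of the levels $1,\dots,S$. The developer's distribution $p$ on $\mathcal T$ is the law of the following experiment.

1. Draw $x$ from $\widehat P$ conditioned on $G$.
2. Choose uniformly one of the levels at which the cell of $x$ is heavy.
3. Return the type of that cell.

### 4.3 Mixture Proportion Estimation for Types

The user cannot reproduce these partitions. Instead, she estimates for every type the largest proportion of her data that it explains:
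$$\phi_s(t)=\max_{0\le\nu\le\widehat Q}\big\{\nu(\mathcal X)-\lambda_s\operatorname{err}(\nu,t)\big\}.\tag{3}$$
She discards small values and averages over the levels:
$$q(t)=\frac1S\sum_{s=1}^S\phi_s(t)\,\mathbb 1[\phi_s(t)\ge1/\lambda_s].\tag{4}$$
The unseen job cannot hide a type, because the maximum in (3) may ignore its samples. The penalty keeps the total mass of the surviving types at most one.

**Proposition 1.** *The construction has the following properties.*

*(a) The measure $q$ has finite support, $q(\mathcal T)\le1$, and $q(h)\le\widehat Q(h)$ for all $h\in\mathcal H$.*

*(b) The distribution $p$ is well defined and supported on $\gamma$-pure types, and $\|p-\widehat P\|_{\mathcal H}\le(S+4)\gamma$.*

*(c) Sample sizes $N,N_t=O\big((dJ\log(2J)+\log(1/\delta))J^2/w^2\big)$ suffice for the following. With probability at least $1-\delta/4$, we have $\|\widehat P-P\|_{\mathcal H}\le\gamma$ and, if $Q\ge wP$,*
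$$p(t)\le\frac8w\,q(t)\quad\text{for all }t\in\mathcal T.\tag{5}$$

Inequality (5) is the central step. Its factor is independent of $\ell$ because almost every point lies in a heavy cell at half of the levels or more.

### 4.4 A Summary of the Scheme

We convert domination into a short message by correlated sampling. Let the developer hold a distribution $\alpha$ on a countable set $\Omega$, and let the user hold a measure $\beta$ of mass at most one. Both are finitely supported and independent of the seed. For a public number $\Lambda\ge1$, put
$$L=\ln(4/\delta),\qquad B=\lceil\log(4L\Lambda/\delta)\rceil.\tag{6}$$

The seed assigns to each $z\in\Omega$ a standard exponential variable $E_z$ and a uniform $B$-bit *tag*, all independently. The developer uploads the tag of $Z=\arg\min_zE_z/\alpha(z)$. The user forms the list
$$\mathcal L=\{z:E_z\le L\Lambda\beta(z)\}.$$
If exactly one member has the uploaded tag, she returns it. Otherwise she returns $\bot$.

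**Proposition 2.** *The law of $Z$ is $\alpha$, and $\Pr[z\in\mathcal L]\le L\Lambda\beta(z)$ for each $z$. With probability at least $1-\delta/4$, no member of $\mathcal L\setminus\{Z\}$ has the tag of $Z$. If $\alpha\le\Lambda\beta$, then $\Pr[Z\notin\mathcal L]\le\delta/4$.*

The basic scheme takes $\alpha=p^{\otimes M}$, $\beta=q^{\otimes M}$ and $\Lambda=(8/w)^M$. From the decoded types $t_1,\dots,t_M$, the user computes $\widetilde P(h)=\frac1M\sum_jt_j(h)$. A refined scheme first replaces the $M$ types by a weighted reduced set.

## 5 Theoretical Analysis

We first give the guarantees of the scheme and then show its optimality. The proofs are in Appendices B and C.

### 5.1 Guarantees for Reuse and Identification

**Theorem 1.** *If $\mathcal H$ has finite Littlestone dimension, there is a sound $(\epsilon,\delta,w)$-scheme of length*
$$B=O\left(\min\left\{\frac{d+\log(1/\delta)}{\epsilon^2}\log\frac1w,\ \ m(\epsilon/4)\log\frac1{\epsilon w}+\log\frac1\delta\right\}\right),$$
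*with sample sizes $N,N_t\le\big(\log(1/\delta)/(\epsilon w)\big)^{2^{O(\ell)}}$.*

Each point of a reduced set therefore costs a logarithmic number of bits, however long its own description is. This answers the "how" question as follows.

**Corollary 1.** *Under Assumption 1, apply Theorem 1 to every job. With probability at least $1-(C+1)\delta$, every job with $w_i\ge w$ is decoded and the following statements hold.*

*(a) Let $\widehat w\in[0,1]^C$ vanish on the undecoded jobs. Let $\widehat g\in\mathcal G$ minimize (1) with $\widehat Q,\widetilde P_i,\widehat w_i$ substituted. Then*
$$R(\widehat g)-\inf_{g\in\mathcal G}R(g)\le6\epsilon+2\sum_i|\widehat w_i-w_i|.$$

*(b) For a decoded job, let $\widehat w_i$ be the largest $a\in[0,1]$ with $a\widetilde P_i(h)\le\widehat Q(h)+2\epsilon$ for all $h\in\mathcal H$. Then*
$$0\le\widehat w_i-w_i\le\inf_{h:P_i(h)>0}\frac{Q(h)-w_iP_i(h)+4\epsilon}{P_i(h)}.$$

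**Remark 1.** Suppose the proportions are known, as in the selector bound of Zhang et al. (2021). Take $w=\epsilon/C$ and rescale $\delta$. Then $O(d\epsilon^{-2}\log(C/\epsilon)+\log(C/\delta))$ bits per model give excess risk $8\epsilon$ with probability $1-\delta$. For unknown proportions, the bound in (b) is small when some region separates job $i$ from the rest of the mixture.

The "which" question is cheaper. The market can answer it without receiving anyone's samples.

**Theorem 2.** *Let $\mathcal H$ have finite Littlestone dimension. With finite sample sizes, each developer can upload $B=\log(1/w)+O(\log(1/\delta))$ bits, and the user one table of $2^B$ bits, such that the market has a test with the following properties.*

*(a) A job $P$ with $Q\ge wP$ is accepted with probability at least $1-\delta$.*

*(b) For every $h\in\mathcal H$, a job $P$ is accepted with probability at most $P(\mathcal X\setminus h)+\frac8w\ln(4/\delta)\,Q(h)+\delta$.*

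### 5.2 Impossibility and Optimality

An encoder is *$\kappa$-differentially private* if, for every seed, replacing one record changes the probability of any output event by a factor of at most $e^\kappa$.

**Theorem 3.** *Let $\mathcal H$ have infinite Littlestone dimension. Consider any encoder on $N$ samples that has bounded length, or that is $\kappa$-differentially private with unrestricted length. For every $\eta>0$, there are $P,P'$ and $h\in\mathcal H$ such that $P(h)=1$, $P'(h)=0$, and the laws of $(r,\sigma)$ under $P$ and $P'$ are within $\eta$ in total variation.*

*Let one of these jobs be uploaded and the other unseen, and give the user $Q=(P+P')/2$ exactly. Every decoder fails to achieve error below $1/2$ with probability at least $(1-\eta)/2$ in one of the two cases. The same holds for finding a selector with excess risk below $1/4$.*

In the lower bounds on selectors, $C=1$ and the benchmark is the best selector that assigns some $h\in\mathcal H$ to the model. The returned selector may be arbitrary. Taking $Q=P'$ instead shows that Theorem 2 also requires finite Littlestone dimension.

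**Corollary 2.** *The following are equivalent: (i) $\mathcal H$ has finite Littlestone dimension; (ii) schemes of bounded length exist for all $\epsilon,\delta,w$; (iii) $\kappa$-differentially private schemes exist for all $\epsilon,\delta,w$ and $\kappa>0$. With a larger $N$, private schemes attain the length bound of Theorem 1.*

**Theorem 4.** *Let $\delta=1/4$ and $w=1/2$.*

*(a) For every class, finding a selector with excess risk at most $1/8$, with probability at least $3/4$, requires $B=\Omega(d)$.*

*(b) For every class and $\epsilon\le1/16$, an $(\epsilon,\delta,w)$-scheme has $B=\Omega(d)$ and $B\ge m(c\epsilon\log(1/\epsilon))/32$, where $c$ is an absolute constant.*

*(c) For every $d$, there is a class with VC and Littlestone dimensions $d$ for which every $(1/8,\delta,w)$-scheme has $(N_t+2)B\ge2^d/5$.*

**Remark 2.** For these values of $\delta,w$ and every class of finite Littlestone dimension, the optimal length satisfies
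$$\Omega\big(m(c\epsilon\log(1/\epsilon))\big)\le B^*(\epsilon)\le O\big(m(\epsilon/4)\log(1/\epsilon)\big).$$
For fixed $\epsilon\le1/16$, it is $\Theta(d)$. Part (c) shows that this length can force an unlabeled sample exponential in the dimensions. Our upper bound on the sample size is much larger than this lower bound.

## 6 Related Work and Discussion

We discuss related problems first and then the sources of our tools.

**Related Topics.** The closest work is that of Wu et al. (2020) and Zhang et al. (2021). Later studies examine the data protection offered by RKME (Lei, Tan, and Zhou 2024) and other formats (Chen, Mao, and Zhang 2025). Kernel coresets reduce the number of points (Phillips and Tai 2020), but each point still has to be described. Our results concern all encoders and count bits. They apply to the 0-1 risk, whereas Zhang et al. (2021) bound a surrogate risk over an RKHS ball.

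The VC dimension governs one-way communication under product distributions known to the protocol (Kremer, Nisan, and Ron 1999). Here the encoder does not know the receiver's distribution. Andoni, Malkin, and Nosatzki (2019) study two-party distribution testing on finite domains, with costs that depend on the domain size.

Finite Littlestone dimension also characterizes learning with approximate differential privacy (Alon et al. 2019; Bun, Livni, and Moran 2020). The globally stable learners in the latter work obtain exact agreement from independent samples, with parameters that depend on that dimension. Theorem 1 removes such dependence from the length and allows an arbitrary unseen component. Feldman and Xiao (2015) relate pure privacy to one-way communication. Corollary 2 is in the same spirit, with unlabeled data available to the decoder.

**Related Techniques.** Our representation is motivated by the theorem of Keisler (1987) that a measure restricted to stable formulas is a weighted sum of types. Splitting into nearly homogeneous cells, controlled by a rank, comes from stable regularity (Malliaris and Shelah 2014; Malliaris and Pillay 2016). The maximum-proportion viewpoint in (3) and Corollary 1(b) is standard in mixture proportion estimation (Ramaswamy, Scott, and Tewari 2016). The new ingredients are the measure (4) and the domination (5).

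Proposition 2 is a known form of correlated sampling (Braverman and Rao 2011; Li and Anantharam 2021), whose short proof we include. Theorem 3 combines a Ramsey argument, as in Alon et al. (2019), with the stability of inner products (see Krivine and Maurey 1981). Theorem 4 adapts partial coloring (Beck 1981) and the direct-sum method (Bar-Yossef et al. 2004).

## 7 Examples

This section illustrates both sides of the characterization and compares it with kernel specifications.

**Lines.** Let $\mathcal H$ be the lines in the plane over a finite field $F$. Here $d,\ell\le2$, so the length and sample sizes in Theorem 1 are independent of $|F|$. A sample spread along a line has the type that accepts this line alone. The developer and the user can both find this type without sharing a point.

No kernel gives a comparable guarantee through RKHS approximation alone. Let $k(x,x)\le1$, let $P'$ be uniform on the plane, and let $P$ be uniform on a random line. Write $\mu_P,\mu_{P'}$ for their mean embeddings. The vectors $k(x,\cdot)-\mu_{P'}$ sum to zero, so their average inner product over distinct pairs is nonpositive. Every such pair lies on exactly one line. Hence
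$$\mathbb E\|\mu_P-\mu_{P'}\|^2\le1/|F|,\qquad\text{while}\qquad\|P-P'\|_{\mathcal H}\ge1-1/|F|.$$
Both jobs are compatible with $Q=(P+P')/2$. An RKHS error bound of order $M^{-1/2}$ therefore separates all such pairs only when $M=\Omega(|F|)$.

**Subspaces.** Affine subspaces of dimension at most $k$ in $\mathbb Q^D$ have $d,\ell\le k+1$. At constant confidence, specifications of $O((k+1)\epsilon^{-2}\log(1/w))$ bits suffice, independently of $D$ and of numerical precision.

**Thresholds.** Thresholds on $\mathbb Q$ have $d=1$ and reduced sets of size $O(1/\epsilon)$, but infinite Littlestone dimension. By Theorem 3, they have no specification of bounded length. Thus a small reduced set does not by itself imply a short specification.

## 8 Conclusion

We have characterized the specifications that support model reuse with unseen jobs. The Littlestone dimension decides whether a bounded length is possible. The VC dimension, or more precisely the reduced set size, then determines that length. The optimal tradeoff between length and sample size remains open, as does a characterization for real-valued losses.

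## A Proofs for Section 4

### A.1 Proof of Proposition 1

**Part (a).** Fix $s$ and distinct types $t_1,\dots,t_k$, with maximizers $\nu_1,\dots,\nu_k$ in (3). For each pair, choose a set $h_{ij}=h_{ji}$ on which $t_i$ and $t_j$ differ. The sets
$$X_i=\{x:h_{ij}(x)=t_i(h_{ij})\text{ for all }j\ne i\}$$
are pairwise disjoint. By a union bound,
$$\widehat Q(X_i)\ge\nu_i(X_i)\ge\nu_i(\mathcal X)-(k-1)\operatorname{err}(\nu_i,t_i).$$
Thus $\sum_i\phi_s(t_i)\le1$ whenever $k\le\lambda_s+1$. In particular, $\lambda_s+1$ types cannot all have $\phi_s\ge1/\lambda_s$. So at most $\lambda_s$ types pass the threshold, and their values sum to at most one.

Apply the same construction to the passing types. If $t_i(h)=1$, one more term in the union bound gives
$$\widehat Q(X_i\cap h)\ge\nu_i(\mathcal X)-k\operatorname{err}(\nu_i,t_i)\ge\phi_s(t_i).$$
Summing over these $i$ and averaging over $s$ proves (a).

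**Part (b).** By induction, every cell at level $s$ has mass at least $\theta_s$. The splitting therefore terminates with at most $1/\theta_s$ cells. Since no further split is possible,
$$\operatorname{err}(\widehat P|_A,t_A)\le\theta_s\tag{7}$$
for each such cell $A$. As $\theta_s/a_s\le\gamma$, heavy cells have $\gamma$-pure types.

A cell at level $s-1$ has at most one child at level $s$ of the same rank. Indeed, any two children are separated by some $h\in\mathcal H$. If both had the parent's rank, placing $h$ above their two trees would give the parent a larger rank.

It follows that the non-heavy cells at level $s$ that keep their parent's rank have total mass at most $a_s/\theta_{s-1}=\gamma$. Remove these cells at all levels. For a remaining point, every non-heavy level decreases the rank of its cell, which can happen at most $\ell$ times. Such a point lies in $G$. Hence
$$\widehat P(G)\ge1-S\gamma\ge1/2.$$

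In the experiment defining $p$, a pair $(x,s)$ therefore has probability at most
$$\frac{\widehat P(x)}{\widehat P(G)\,\ell}\le\frac{4\widehat P(x)}S.\tag{8}$$
There are at most $1/a_s$ heavy cells at level $s$. By (7) and (8), the returned type $t$ satisfies, for each $h$,
$$\Pr[t(h)\ne h(x)]\le\frac4S\sum_s\frac{\theta_s}{a_s}\le4\gamma.$$
Conditioning on $G$ changes $\widehat P(h)$ by at most $S\gamma$. This proves (b).

**Part (c).** Let $\mathcal A$ consist of the intersections of at most $J$ members of $\mathcal H$ or their complements. Fewer than $J$ splits are made in total. So for every cell $A$ and every $h\in\mathcal H$, the sets $A$, $A\cap h$ and $A\setminus h$ belong to $\mathcal A$. By uniform convergence, with probability at least $1-\delta/8$,
$$\|\widehat P-P\|_{\mathcal A}\le\theta_S/2\le\gamma.$$

Suppose $Q\ge wP$. Generate each user sample $x_j$ together with a hidden bit $b_j$ of mean $w$. Draw $x_j$ from $P$ if $b_j=1$, and from $(Q-wP)/(1-w)$ otherwise. Put $\nu=N_t^{-1}\sum_jb_j\delta_{x_j}$, so that $\nu\le\widehat Q$.

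Uniform convergence for the sets $A\times\{1\}$ gives $\|\nu-wP\|_{\mathcal A}\le w\theta_S/2$ with probability at least $1-\delta/8$. On the two events, $\|\nu-w\widehat P\|_{\mathcal A}\le w\theta_S$.

For a heavy cell $A$ at level $s$, (7) now gives $\operatorname{err}(\nu|_A,t_A)\le2w\theta_s$. Using $\lambda_s\theta_s=\gamma a_s$ and $\gamma\le w/3\le1/6$, we get
$$\nu(A)-\lambda_s\operatorname{err}(\nu|_A,t_A)\ge w\big(\widehat P(A)-3\gamma a_s\big)\ge\frac w2\widehat P(A)\ge\frac1{\lambda_s}.$$

Let $U_{s,t}$ be the union of the heavy cells of type $t$ at level $s$. Mass is additive and $\operatorname{err}(\cdot,t)$ is subadditive. Using $\nu|_{U_{s,t}}$ in (3) therefore gives $\phi_s(t)\ge\frac w2\widehat P(U_{s,t})$. If $U_{s,t}$ is nonempty, then $t$ also passes the threshold in (4). Together with (8),
$$p(t)\le\frac4S\sum_s\widehat P(U_{s,t})\le\frac8w\,q(t).\qquad\blacksquare$$

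### A.2 Proof of Proposition 2

The variables $E_z/\alpha(z)$ are independent exponentials whose rates sum to one. Their minimizer has law $\alpha$, and their minimum exceeds $L$ with probability $e^{-L}=\delta/4$. If the minimum is at most $L$ and $\alpha\le\Lambda\beta$, then $Z\in\mathcal L$.

Also, $\Pr[z\in\mathcal L]=1-e^{-L\Lambda\beta(z)}\le L\Lambda\beta(z)$, so $\mathbb E|\mathcal L|\le L\Lambda$. The tags are independent of $(Z,\mathcal L)$. A collision with the tag of $Z$ thus has probability at most $L\Lambda2^{-B}\le\delta/4$. $\blacksquare$

## B Proofs for Section 5.1

### B.1 Proof of Theorem 1

Choose $M=O((d+\log(1/\delta))/\epsilon^2)$ so that $M$ samples give accuracy $\epsilon/4$, with probability at least $1-\delta/4$, for all classes of VC dimension at most $d$. Let $\gamma$ be the largest reciprocal of an integer with
$$\gamma\le\min\left\{\frac w3,\ \frac{\epsilon}{4(S+5)},\ (M+1)^{-(d+2)}\right\}.$$
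The sample sizes follow from Proposition 1(c), the value of $J$, and $d<2^{\ell+1}$. On the event of that proposition, $\|p-P\|_{\mathcal H}\le\epsilon/4$.

**Pure types behave like points.** Given fewer than $1/\gamma$ members of $\mathcal H$, a union bound shows that each $\gamma$-pure type agrees with some point on all of them. If $d+1$ such types were shattered, applying this to the $2^{d+1}$ witnessing sets would give $d+1$ shattered points. Thus $\mathcal H$ has VC dimension at most $d$ on the support of $p$. The average of $M$ independent types from $p$ is therefore within $\epsilon/4$ of $p$ with probability at least $1-\delta/4$.

**First bound.** Use the basic scheme of Section 4.4. By (5), $p^{\otimes M}\le(8/w)^Mq^{\otimes M}$. There are four failure events, each of probability at most $\delta/4$:

1. the event of Proposition 1(c) fails;
2. the sampled types are inaccurate;
3. another member of $\mathcal L$ has the tag of $Z$;
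4. domination holds but $Z\notin\mathcal L$.

If $Q\ge wP$ and none occurs, the decoder returns an $\epsilon$-accurate function. For arbitrary $Q$, if none of the first three occurs, it returns such a function or $\bot$. This proves correctness and soundness. By (6), $B=M\log(8/w)+O(\log(1/\delta))$.

**Second bound.** Put $m=m(\epsilon/4)$, so that $d/2\le m\le M$. Draw $t_1,\dots,t_M$ independently from $p$. The vectors $(t_j(h))_{j\le M}$ take at most $(M+1)^d<1/\gamma$ values. Choose a representative $h$ for each value. Then choose points $x_j$ such that $x_j$ agrees with $t_j$ on all representatives.

The empirical distribution of the $x_j$ has a reduced set of size at most $m$. Allowing zero weights, we obtain a set $I$ of exactly $m$ indices and a probability vector $(c_j)_{j\in I}$ such that
$$\Big|\sum_{j\in I}c_jt_j(h)-\frac1M\sum_{j=1}^Mt_j(h)\Big|\le\frac\epsilon4.$$
This holds for every representative, and hence for every $h\in\mathcal H$.

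Round the weights to multiples of $1/b$, where $b=\lceil4m/\epsilon\rceil$, preserving their sum and moving each by at most $1/b$. This adds error at most $\epsilon/4$. The set $\mathcal W$ of rounded vectors has size at most $\binom{b+m}m=(O(1/\epsilon))^m$.

Let $\alpha$ be the law on $\mathcal T^m\times\mathcal W$ of the selected types, in index order, and their rounded weights. A union bound over $I$ gives
$$\alpha(t'_1,\dots,t'_m,c)\le\binom Mm\prod_{j=1}^mp(t'_j).$$
Let $\beta$ be the product of $q^{\otimes m}$ and the uniform distribution on $\mathcal W$. By (5), $\alpha\le\Lambda\beta$ for $\Lambda=\binom Mm|\mathcal W|(8/w)^m$.

The decoder returns the weighted average of the decoded types. The same four failure events apply, and the four errors of size $\epsilon/4$ add up to $\epsilon$. Finally, $M=O((m+\log(1/\delta))/\epsilon^2)$, so
$$\log\Lambda\le m\log\frac{eM}m+O\Big(m\log\frac1{\epsilon w}\Big)=O\Big(m\log\frac1{\epsilon w}+\log\frac1\delta\Big).\qquad\blacksquare$$

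### B.2 Proof of Corollary 1

Use correctness for the jobs with $w_i\ge w$, soundness for the others, and uniform convergence for $\widehat Q$. With the stated probability, all jobs with $w_i\ge w$ are decoded, and $\widehat Q$ and all returned $\widetilde P_i$ are $\epsilon$-accurate.

The empirical version of (1) then differs from $R(g)$ by at most $3\epsilon+\sum_i|\widehat w_i-w_i|$, uniformly in $g$. It takes finitely many values, so a minimizer exists. This proves (a).

For (b), the value $a=w_i$ is feasible because $w_i\widetilde P_i(h)\le Q(h)+\epsilon\le\widehat Q(h)+2\epsilon$. Every feasible $a$ satisfies $aP_i(h)\le Q(h)+4\epsilon$, which gives the upper bound. $\blacksquare$

### B.3 Proof of Theorem 2

Take $\gamma\le\min\{w/3,\delta/(4(S+4))\}$ and use Section 4.4 with $\alpha=p$, $\beta=q$ and $\Lambda=8/w$. The user's table records the tags occurring in $\mathcal L$. The market accepts a job if its tag is in the table. Part (a) follows from (5) and Proposition 2.

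For (b), acceptance implies that $Z(h)=0$, or that $\mathcal L$ contains a type with $t(h)=1$, or that a tag collision occurs. By Proposition 1(b) and $\mathbb E\widehat P=P$, the first event has probability at most $P(\mathcal X\setminus h)+\delta/4$. By Propositions 2 and 1(a), the second has probability at most $L\Lambda\,\mathbb Eq(h)\le L\Lambda Q(h)$. The third has probability at most $\delta/4$. $\blacksquare$

## C Proofs for Section 5.2

### C.1 Proof of Theorem 3

We may assume that the encoder is symmetric, by first permuting its input at random. On every dataset $D$, the law of $(r,\sigma)$ has a density $f_D\le\Gamma$ with respect to one fixed probability measure $\omega$.

- For $B$ bits, take $\omega$ to be the law of the seed and an independent uniform string, and $\Gamma=2^B$.
- For a private encoder, take $\omega$ to be the law on any fixed dataset, and $\Gamma=e^{\kappa N}$.

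In either case, $0\le\langle f_D,f_{D'}\rangle\le\Gamma$ in $L^2(\omega)$.

Fix $\xi>0$. Choose an integer $K\ge2N+3$ with $\pi\Gamma/(\ln K-1)\le\xi$ and $2N^2\Gamma/K\le\xi$. Take a long ladder and order its points by index.

Color each $2N$-subset by the values $\langle f_D,f_{D'}\rangle$, rounded down to multiples of $\xi$, over all its ordered splits into two $N$-sets. We list these splits by their interleaving pattern. There are finitely many colors, so Ramsey's theorem gives a homogeneous set $W$ of $2K$ points. For disjoint $N$-sets in $W$, the inner product is within $\xi$ of a number depending only on the pattern.

Consider two patterns that differ by swapping adjacent elements of $D$ and $D'$, with associated numbers $c,c'$. Fix the other $2N-2$ elements, leaving $K$ consecutive points of $W$ at the position of the swapped pair. Let $u_i$ be the density when $D$ is completed by the $i$-th of these points. Let $v_j$ be the density when $D'$ is completed by the $j$-th.

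Then $\langle u_i,v_j\rangle$ is within $\xi$ of $c$ for $i<j$, and of $c'$ for $i>j$. Hilbert's inequality states that the matrix with zero diagonal and other entries $1/(j-i)$ has operator norm at most $\pi$. Hence
$$(|c-c'|-2\xi)\sum_{i<j}\frac1{j-i}\le\Big|\sum_{i\ne j}\frac{\langle u_i,v_j\rangle}{j-i}\Big|\le\pi K\Gamma.$$
The sum on the left is at least $K(\ln K-1)$, so $|c-c'|\le3\xi$.

Every pattern is within $N^2$ swaps of the pattern in which $D$ precedes $D'$. All inner products for disjoint $N$-sets in $W$ are therefore within $(3N^2+1)\xi$ of one number $c_0\in[0,\Gamma]$.

Let $P$ and $P'$ be uniform on the lower and upper halves of $W$. Put $f_P=\mathbb E_{D\sim P^N}f_D$, and define $f_{P'}$ likewise. Among $2N$ independent draws from these distributions, a repetition has probability at most $2N^2/K$. So each of $\|f_P\|^2$, $\|f_{P'}\|^2$ and $\langle f_P,f_{P'}\rangle$ is within $(3N^2+2)\xi$ of $c_0$. The total variation distance is at most
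$$\tfrac12\|f_P-f_{P'}\|\le\sqrt{(3N^2+2)\xi},$$
which is at most $\eta$ for small $\xi$. The ladder supplies $h$ with $P(h)=1$ and $P'(h)=0$.

No estimate is at distance less than $1/2$ from both $P$ and $P'$. For selectors, the risks in the two cases satisfy $R_P(g)+R_{P'}(g)=1$. The benchmark is $0$ in the first case. It is at most $1/2$ in the second, since the last ladder set contains all of $W$. Excess risk below $1/4$ thus requires $R_P(g)<1/4$ in the first case and $R_P(g)>1/4$ in the second.

For either task, the two sets of successful outputs are disjoint. The success probabilities therefore sum to at most $1+\eta$. $\blacksquare$

### C.2 Proof of Corollary 2

Theorem 1 gives (i)$\Rightarrow$(ii), and Theorem 3 shows that each of (ii) and (iii) implies (i).

For (ii)$\Rightarrow$(iii), run the encoder on $k=\lceil2^B/(\kappa\delta)\rceil$ disjoint batches with the same seed. With probability $\delta$, upload a uniform $B$-bit string. Otherwise upload the output of a uniformly chosen batch.

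For each seed, every string has probability at least $\delta2^{-B}$. Replacing one record changes this probability by at most $1/k$. The ratio is therefore at most $1+2^B/(k\delta)\le e^\kappa$. The failure probability is at most $2\delta$, and rescaling $\delta$ completes the proof. $\blacksquare$

### C.3 Proof of Theorem 4

**Part (a).** Since $B\ge1$, we may assume that $d$ is large. Let $Q$ be uniform on $k=2\lfloor d/2\rfloor$ shattered points. Let the uploaded job be uniform on a random half $I$, and the unseen job uniform on the other half. The optimal risk is zero. A selector that assigns the subset $A$ of these points to the model has risk $|A\triangle I|/k$.

The seed and the user's sample and coins are independent of $I$. Fix them so that the success probability remains at least $3/4$. At most $2^B$ selectors can now be returned. By Hoeffding's inequality, each succeeds for at most $2^ke^{-9k/32}$ sets $I$. Thus
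$$\frac34\cdot\frac{2^k}{k+1}\le2^B\,2^ke^{-9k/32},$$
which gives $B=\Omega(d)$.

**Part (b).** In the construction above, $Q$ is fixed and $R(h)=1/2+Q(h)-P(h)$. An $\epsilon$-accurate estimate of $P$ gives excess risk at most $2\epsilon\le1/8$. Hence $B=\Omega(d)$.

Now let $Q$ be any distribution with $k\ge16(B+1)$ support points. Let $Y$ consist of the $\lfloor k/2\rfloor$ lightest, so that $Q(Y)\le1/2$. For $I\subseteq Y$, define the distribution
$$P_I=Q|_I+c_IQ|_{\mathcal X\setminus Y},\qquad c_I=\frac{1-Q(I)}{1-Q(Y)}\in[1,2].$$
Then $Q\ge P_I/2$. Choose $I$ uniformly and fix the randomness as in (a). Some decoder output is within $\epsilon$ of $P_I$ for at least $\frac34\,2^{|Y|-B}$ sets $I$.

A Hamming ball of radius $|Y|/4$ contains at most $2^{|Y|}e^{-|Y|/8}\le2^{|Y|-B-1}$ sets. Two of the sets above therefore satisfy $|I\triangle I'|>|Y|/4$. Order them so that $|I'\setminus I|>|Y|/8\ge k/24$.

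The measure $Q'=Q+P_I-P_{I'}$ is nonnegative, has mass one, and vanishes on $I'\setminus I$. Its support is contained in that of $Q$, and $\|Q'-Q\|_{\mathcal H}\le2\epsilon$. We have thus removed at least a fraction $1/24$ of the support at error $2\epsilon$.

Given any finitely supported distribution, first reduce it to $O(d/\epsilon^2)=O(B/\epsilon^2)$ points at error $\epsilon$. After $O(\log(1/\epsilon))$ of the above steps, fewer than $16(B+1)\le32B$ points remain. This proves (b).

**Part (c).** Let $k=2^d$ and $\mathcal X=\{0,1\}^k$, and let $\mathcal H$ consist of the $k$ coordinate functions. Both dimensions equal $d$.

Draw $\mu_1,\dots,\mu_k$ independently and uniformly from $[0,1]$, and let $P$ be the product distribution with these means. Let $Y_j$ count the ones in coordinate $j$ of an auxiliary sample of size $N_t$ from $P$. Given $(Y,r)$, the means are independent. Measuring information in nats,
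$$\sum_jI(\sigma;\mu_j\mid Y,r)\le I(\sigma;\mu\mid Y,r)\le B\ln2.$$

Choose $j$ whose term is at most $(B\ln2)/k$, and put $V=(\sigma,r,Y_{-j})$. This term equals $I(V;\mu_j\mid Y_j)$, and $V$ is independent of $Y_j$ given $\mu_j$. Let $f(a)$ be the square root of the density of $V$ given $\mu_j=a$. Relative entropy is at least the squared $L^2$ distance between square-root densities, so
$$\mathbb E\big\|f(\mu_j)-\mathbb E[f(\mu_j)\mid Y_j]\big\|^2\le(B\ln2)/k.$$

The beta-binomial Gibbs sampler with uniform prior and $N_t$ trials has second eigenvalue $N_t/(N_t+2)$ (Diaconis, Khare, and Saloff-Coste 2008). Equivalently, every square-integrable $F$ satisfies
$$\operatorname{Var}F(\mu_j)\le\tfrac{N_t+2}2\,\mathbb E\operatorname{Var}(F(\mu_j)\mid Y_j).$$
Apply this to the coordinates of $f$ in an orthonormal basis. For independent uniform $a,a'$, we obtain
$$\mathbb E\|f(a)-f(a')\|^2\le(N_t+2)(B\ln2)/k.\tag{9}$$

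Let $Q$ be $P$ with coordinate $j$ replaced by a fair coin. Then $Q\ge P/2$. The user's sample can be simulated from $Y_{-j}$: arrange the ones of each other coordinate uniformly at random, and fill coordinate $j$ with fair coins. The decoder thus estimates $\mu_j$ from $V$ to within $1/8$, with probability at least $3/4$, for every value of $\mu_j$.

If $|a-a'|>1/4$, the two laws of $V$ must then have total variation distance at least $1/2$, and so $\|f(a)-f(a')\|\ge1/2$. This happens with probability $9/16$. The left side of (9) is therefore at least $9/64$, which gives $(N_t+2)B\ge k/5$. $\blacksquare$
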